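\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\title{Sharp contraction rates for approximate Bayesian multidimensional scaling, with and without perturbation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast samplers for Bayesian multidimensional scaling (BMDS) replace the likelihood of $n$ latent points by a surrogate. Sheth, Smith and Holbrook proved that the resulting stationary measure is consistent under two conditions: the surrogate's error $\eps_n$ per pair vanishes, and the noisy kernel is a negligible perturbation of a uniformly ergodic reference chain. We strengthen their theorem in two directions. Under the same hypotheses, the stationary measure contracts at rate $n^{-1/2}+\eps_n^{1/2}$, and this rate is optimal. For noisy Metropolis-within-Gibbs with an occasional joint proposal, we then remove the ergodicity and perturbation conditions and require only a mean-square bound on the error. Every invariant measure is consistent, and with a heavy-tailed proposal it contracts at rate $\eps_n^{3/8}$ whenever $\eps_n\ge(\log n)/n$. The exponent $3/8$ is also optimal, so a mixture of Metropolis kernels can contract more slowly than each of their targets. Joint proposals are needed for the stationary result, but not from a warm start. The results cover noisy Barnes--Hut traversal at a fixed logistic slope, and give a consistent sampler that costs $O(n\log n)$ per sweep in every dimension.
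\end{abstract}

\section{Introduction}
Multidimensional scaling turns a table of dissimilarities between $n$ objects into a configuration of $n$ points in $\RR^d$. Its Bayesian version, BMDS \citep{oh}, treats the points as parameters and is usually fitted by MCMC. The likelihood has $\binom n2$ factors, so large problems call for an approximation, and one would like to know what the approximate chain converges to. \citet{ssh} gave an answer that is valid in every dimension. Motivated by a sampler built on the tree code of \citet{bh}, they showed that the stationary measure concentrates near the true configuration, up to isometry, although the total error in the log-likelihood may diverge.

Their theorem leaves two questions open. It gives no rate, so it does not say how much accuracy a given approximation costs. It also treats algorithmic noise by perturbation: with high probability, the noisy chain must copy a deterministic reference algorithm for a whole mixing time. For the noisy Barnes--Hut traversal, this is arranged by sending the noise to zero. We address both questions. Theorem~\ref{thm:pert} gives a rate under the original hypotheses. Theorem~\ref{thm:noisy} gives a rate for noisy Metropolis-within-Gibbs with no perturbation condition, even when the error in every acceptance ratio diverges. Theorem~\ref{thm:sharp} shows that both rates are optimal.

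\section{Related Work}
The closest result is Theorem~1 of \citet{ssh}, whose model we keep and whose quadratic lower bound on the population risk we use. Earlier, \citet{sparse} obtained a posterior rate for subsampled dissimilarities when $d=1$. For point estimation, \citet{vac} show that classical scaling attains the minimax rate $n^{-1/2}$ under a family of noise models, and \citet{xiexu} prove optimal contraction of the exact posterior for random dot product graphs. The proof of our Theorem~\ref{thm:pert} combines chaining with the prior mass ratio argument of \citet{gvdv}.

Noisy MCMC is mostly analyzed by comparison with an exact chain \citep{mitrophanov,alquier}. The comparison may rest on a Lyapunov function for that chain \citep{medina,johndrow} or on spatial mixing \citep{lin}. For latent position networks, \citet{rastelli} and \citet{lismith} bound the total variation error of fast samplers. \citet{lismith} observe that such bounds are trivial for their cheapest method at realistic settings, and suggest studying a weaker norm. In game theory, \citet{candogan} control perturbed single-player dynamics through a nearby potential function, with an error proportional to the number of states. Our proof of Theorem~\ref{thm:noisy} also follows the exact potential along the perturbed dynamics, and uses an exponential drift argument in the manner of \citet{hajek}. Its new ingredient is a description of the single-site BMDS landscape that is uniform in $n$. Mixing in an independence proposal is a standard device \citep{tierney}, and our counterexample to dropping it is a ratchet in the spirit of Parrondo's paradox \citep{parrondo}.

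\section{Preliminaries}
\subsection{Bayesian multidimensional scaling}
Fix $d\ge1$, $\sigma>0$ and $M\ge\sqrt d$, and write $K=[0,1]^d$ and $N=\binom n2$. A configuration $X=(x_1,\dots,x_n)\in K^n$ has Euclidean distances $r_{ij}(X)=|x_i-x_j|$. The true configuration is $X^\star$, with distances $r^\star_{ij}$, and the data are the capped dissimilarities
\[
D_{ij}=\min\{M,\,[r_{ij}^\star+\sigma Z_{ij}]_+\},\qquad i<j .
\]
The negative log-likelihood of one observation and the empirical risk are
\[
\ell(y,r)=\begin{cases}-\log\Phi(-r/\sigma),&y=0,\\ (y-r)^2/(2\sigma^2)+\tfrac12\log(2\pi\sigma^2),&0<y<M,\\ -\log\Phi((r-M)/\sigma),&y=M,\end{cases}
\qquad R_n(X)=\frac1N\sum_{i<j}\ell(D_{ij},r_{ij}(X)).
\]
Let $L$ be a Lipschitz constant of $\ell(y,\cdot)$ on $[0,\sqrt d]$, valid for all $y\in[0,M]$. Error is measured by the orbit distance
\[
d_{\mathcal G}(X,X')=\min_{g}\Big(\frac1n\sum_i|x_i-gx_i'|^2\Big)^{1/2},\qquad \delta(X)=d_{\mathcal G}(X,X^\star),
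\]
where $g$ ranges over the isometries of $\RR^d$. The following assumption is that of \citet{ssh}, and is in force throughout.

\begin{assumption}[Model]\label{A:model}
The $x_i^\star$ are i.i.d.\ uniform on $K$. The $Z_{ij}$ are i.i.d.\ $N(0,1)$ and independent of $X^\star$. The prior has a density $\pi_0$ on $K^n$ with $e^{-c_0n}\le\pi_0\le e^{c_0n}$ for a constant $c_0$.
\end{assumption}

The letters $c,C$ denote positive constants that depend only on $d,\sigma,M$ and the constants in the assumptions. ``With high probability'' means with probability tending to one under the law of $(X^\star,D)$.

\subsection{Surrogate likelihoods and noisy MCMC}\label{sec:surr}
A surrogate risk $\widehat R_n$ defines the surrogate posterior $\widehat\Pi_n(dX)\propto\pi_0(X)e^{-N\widehat R_n(X)}dX$. It has \emph{accuracy} $\eps_n$ if $\sup_X|\widehat R_n-R_n|\le\eps_n$ with high probability. It has \emph{pairwise accuracy} $\eps_n$ if, with high probability, it is an average of pair losses that are each uniformly within $\eps_n$ of $\ell(D_{ij},r_{ij}(X))$. The second property implies the first.

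A noisy algorithm is a mixture of kernels $P=\int P_\xi\,\mu(d\xi)$, with an invariant probability measure $\widetilde\Pi_n$. Suppose that a reference kernel $P_{\xi_0}$ is uniformly ergodic for $\widehat\Pi_n$, so that $\sup_X\|P_{\xi_0}^k(X,\cdot)-\widehat\Pi_n\|_{\rm TV}\le C_n\rho_n^k$ for all $k\ge 0$ and some $\rho_n<1$. Put
\[
\kappa_n=\sum_{k\ge0}\min\{1,C_n\rho_n^k\},\qquad \Delta_n=\sup_{\xi,X}\|P_\xi(X,\cdot)-P_{\xi_0}(X,\cdot)\|_{\rm TV}.
\]
Theorem~1 of \citet{ssh} states that if $\widehat R_n$ has pairwise accuracy $\eps_n\to0$ and $\kappa_n\Delta_n\to0$ in probability, then $\widetilde\Pi_n(\delta>a)\to0$ in probability for every fixed $a>0$.

\section{Contraction rates for approximate Bayesian multidimensional scaling}
\subsection{Contraction under the perturbation condition}
Our first result contains the theorem just quoted.

\begin{theorem}[Rate for small perturbations]\label{thm:pert}
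In the setting of Section~\ref{sec:surr}, let $\widehat R_n$ have accuracy $\eps_n\ge0$. With high probability, the set $\{\delta>C(n^{-1/2}+\eps_n^{1/2})\}$ has mass at most $e^{-n}$ under $\widehat\Pi_n$, and
\[
\widetilde\Pi_n\big(\delta>C(n^{-1/2}+\eps_n^{1/2})\big)\le e^{-n}+2\kappa_n\Delta_n .
\]
\end{theorem}

In particular, a total log-likelihood error of order $n$ leaves the rate $n^{-1/2}$ of the exact posterior intact.

\subsection{Noisy Metropolis-within-Gibbs}\label{sec:sampler}
Write $X^{i\to x}$ for $X$ with $x_i$ replaced by $x$. The exact log-likelihood ratio of this move is $-nh_i(x)$, where
\[
h_i(x)=h_i(x;X)=\frac1n\sum_{j\ne i}\big[\ell(D_{ij},|x-x_j|)-\ell(D_{ij},|x_i-x_j|)\big].
\]
We study the sampler whose step from $X$ is one of the following, for a given $p_n\in[0,1/2]$.
\begin{itemize}
\item \emph{Single-site step, with probability $1-p_n$.} Draw $i$ uniformly and $x\sim q_n(x_i,\cdot)$. Reject if $x\notin K$. Otherwise compute an estimate $\widehat h$ of $h_i(x)$, and accept $X^{i\to x}$ with probability $\min\{1,e^{-n\widehat h}\pi_0(X^{i\to x})/\pi_0(X)\}$.
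\item \emph{Joint step, with probability $p_n$.} Propose $X'$ uniformly on $K^n$, and apply the Metropolis rule for a surrogate posterior $\widehat\Pi_n$.
\end{itemize}

\begin{assumption}[Sampler]\label{A:sampler}
There are sequences $\eps_n\ge(\log n)/n$ and $s_n\ge\eps_n^{1/2}$, and constants $q_0,B>0$, for which the following hold with high probability.
\begin{enumerate}[label=(S\arabic*)]
\item \textbf{(Mean-square error)} Conditionally on $(X^\star,D)$, the past of the chain, $i$ and $x$,
\[
\E(\widehat h-h_i(x))^2\le\eps_n^2+\eps_n|x-x_i|^2 .
\]
\item \textbf{(Proposal)} On $K\times K$, the density $q_n$ is symmetric and
\[
q_n(x,x')\ge q_0(\eps_n/s_n)^{1/2}(s_n+|x-x'|)^{-d-1/2}.
\]
\item \textbf{(Prior and joint step)} Moving one point changes $\pi_0$ by a factor of at most $B$. The surrogate used in joint steps has accuracy $o(1)$.
\end{enumerate}
\end{assumption}

Condition (S1) holds if $\widehat h$ is computed from pair losses with errors at most $\eps_n/2$. It also allows errors that are unbounded, biased or dependent on the past. If the sampler carries an auxiliary state, such as a tree, then ``invariant measure'' below means the $X$-marginal of an invariant measure. Condition (S2) holds in two main cases:
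\begin{enumerate}[label=(\roman*)]
\item for symmetric proposals bounded below on $K\times K$, such as a Gaussian random walk of fixed variance, with $s_n=\eps_n^{1/(2d+2)}$ when $\eps_n\le1$;
\item for the multivariate $t$ random walk with $1/2$ degree of freedom and scale $\eps_n^{1/2}$, with $s_n=\eps_n^{1/2}$.
\end{enumerate}

\subsection{Contraction without the perturbation condition}

\begin{theorem}[Rate for noisy MCMC]\label{thm:noisy}
Under Assumption~\ref{A:sampler}, there are constants $C,\delta_1>0$ such that the following hold with high probability.
\begin{enumerate}[label=(\alph*)]
\item If $p_n\ge e^{-n}$, every invariant probability measure $\widetilde\Pi_n$ of the sampler satisfies
\[
\widetilde\Pi_n\big(\delta>Cs_n^{3/4}\big)\le\exp(-n^{1/4}).
\]
\item For any $p_n$, including $p_n=0$, and any initial state with $\delta(X_0)\le\delta_1$, the same bound holds for the law of the state $X_k$ at every step $Cn/\eps_n\le k\le e^n$.
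\end{enumerate}
The rate $s_n^{3/4}$ equals $\eps_n^{3/(8d+8)}$ for proposal (i) and $\eps_n^{3/8}$ for proposal (ii).
\end{theorem}

\begin{remark}
Consistency now follows from $\eps_n\to0$, however slowly, so the error in each single-site log acceptance ratio may be almost of order $n$. The bound involves no mixing time and no distance between kernels. In exchange, Theorem~\ref{thm:noisy} uses the form of the sampler, while Theorem~\ref{thm:pert} applies to abstract kernels.
\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let the prior be uniform. There is $c>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps_n\to0$, some surrogate of pairwise accuracy $\eps_n$ has $\widehat\Pi_n(\delta\le c(n^{-1/2}+\eps_n^{1/2}))\to0$ in probability. Also, $\nu_n(\delta\le cn^{-1/2})\to0$ in probability for every probability measure $\nu_n$ on $K^n$ computed from $D$.
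\item Let $\eps_n\to0$, $n\eps_n/\log n\to\infty$ and $p_n\ge e^{-n}$. Some sampler satisfying Assumption~\ref{A:sampler} with proposal (ii) has $\widetilde\Pi_n(\delta\ge c\eps_n^{3/8})\ge c$ with high probability.
\item Let $\eps_n=3/\log n$ and $p_n=0$. Some sampler satisfying Assumption~\ref{A:sampler} with proposal (i) has $\widetilde\Pi_n(\delta\le c)\to0$ in probability.
\end{enumerate}
The samplers in (b) and (c) are uniformly ergodic mixtures of exact Metropolis kernels, for surrogates that all have pairwise accuracy $\eps_n$.
\end{theorem}

By Theorem~\ref{thm:pert}, the target of every component in (b) and (c) contracts at rate $\eps_n^{1/2}$. The loss comes entirely from switching between the components.

\paragraph{Proof Sketch} Complete proofs are in Appendix~\ref{app}. Chaining shows that $R_n(X)-R_n(X^\star)$ is comparable to $\delta(X)^2$ up to an additive $O(1/n)$, which gives Theorem~\ref{thm:pert}. For Theorem~\ref{thm:noisy}, we show that the exact risk drifts downward under the noisy chain while $\delta$ lies between $Cs_n^{3/4}$ and a small constant. The expected increase is an arbitrarily small fraction of the expected decrease, so leaving this region is much rarer than returning to it by a joint step. The exponent comes from the boundary of $K$. The errors can act as a force of size $\eps_n^{1/2}$ on each point, and the likelihood does not resist a rigid motion until points meet the boundary. A motion of size $t$ presses a fraction $t$ of the points inward by $t$. This gives $\delta^2\asymp t^3$ and a restoring force $t^2$, which balances $\eps_n^{1/2}$ at $\delta\asymp\eps_n^{3/8}$.

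\subsection{Bayesian computation}
We apply Theorem~\ref{thm:noisy} to two estimates of $h_i(x)$.

The first uses the noisy Barnes--Hut traversal of \citet{ssh} on a $2^d$-ary tree on $K$ holding the points $x_j$, $j\ne i$. An internal node of width $w$, whose centroid is at distance $\bar r$ from the target point, is accepted with probability $(1+\exp\{c_\star(w/(\bar r\theta_n)-1)\})^{-1}$ and is otherwise opened. Each $j$ in an accepted node contributes $\ell(D_{ij},\bar r)$, and leaves are evaluated exactly. Traversals with targets $x$ and $x_i$ give $\widehat h$.

The second draws $m_n$ fresh indices $j\ne i$ independently and uniformly, and uses the corresponding unbiased estimate of the sum defining $h_i(x)$.

\begin{corollary}
Let the prior satisfy (S3). Use $p_n=n^{-2}$, the exact risk in joint steps, and proposal (ii).
\begin{enumerate}[label=(\alph*)]
\item For any fixed slope $c_\star>0$ and any $\theta_n\ge(\log n)/n$, the noisy traversal satisfies (S1) with $\eps_n=C(c_\star)\theta_n$. Every invariant measure contracts at rate $\theta_n^{3/8}$.
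\item For $m_n\le n/\log n$, subsampling satisfies (S1) with $\eps_n=C/m_n$. Every invariant measure contracts at rate $m_n^{-3/8}$, and $n$ steps take $O(nm_n)$ loss evaluations on average.
\end{enumerate}
\end{corollary}

\begin{proof}
An accepted node of width $w$ changes each of its pair losses by at most $L\sqrt d\,w$. Each $j$ lies in at most one node of each width $2^{-k}$, and $\bar r\le\sqrt d$. The mean-square error of a pair loss is therefore at most
\[
L^2d\sum_{k\ge0}4^{-k}\min\big\{1,\exp\big(c_\star-c_\star2^{-k}/(\sqrt d\,\theta_n)\big)\big\}\le C(c_\star)\theta_n^2,
\]
and Jensen's inequality gives (S1). The subsampled estimate has variance at most $L^2|x-x_i|^2/m_n$. Joint steps add $O(p_nn^2)=O(1)$ evaluations per step on average.
\end{proof}

With $m_n=\lceil\log n\rceil$, consistency and a cost of $O(n\log n)$ per sweep hold together, in every dimension.

\section{Discussion}
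The stationary measure of approximate BMDS contracts at rate $n^{-1/2}+\eps_n^{1/2}$ when algorithmic noise is negligible. When it is not, the worst-case rate for the sampler of Section~\ref{sec:sampler} with proposal (ii) is $\eps_n^{3/8}$. Theorem~\ref{thm:sharp} shows that the second regime cannot be understood from the surrogate posteriors alone.

Some questions remain. First, Theorem~\ref{thm:noisy} gives nothing better than $((\log n)/n)^{3/8}$ for errors smaller than $(\log n)/n$, and we do not know the right rate in that range. Second, we treat random scans, known $\sigma$ and priors on the cube. Since the exponent $3/8$ comes from the boundary, it may be different for a Gaussian prior. Third, joint steps correct the invariant measure but are not an efficient way out of a trap, so the polynomial-time guarantee needs a warm start. Finally, the implementation of \citet{ssh} also replaces observed dissimilarities by distances to high-dimensional centroids. The model gives no error bound for that further approximation, and our results cover it only when (S1) can be verified.

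\appendix
\numberwithin{equation}{section}
\section{Contraction of approximate BMDS}\label{app}
Throughout, $n$ is large and we work on the intersection of finitely many events of high probability. We write $\av_{i\in I}=n^{-1}\sum_{i\in I}$, always dividing by $n$, and
\[
\eta=\sqrt{(\log n)/n},\qquad \tau=\sqrt{\eps_n},\qquad a_\pm=\max\{\pm a,0\}.
\]
Let $f_{ij}(r)=\E[\ell(D_{ij},r)-\ell(D_{ij},r^\star_{ij})\mid X^\star]$. This is a Kullback--Leibler divergence for every real $r$, and it is smooth in $(r,r_{ij}^\star)$. We have $0\le\partial_r^2\ell\le\sigma^{-2}$, with equality on the right when $0<y<M$. That case has probability bounded below, so
\begin{equation}\label{eq:f}
f_{ij}(r_{ij}^\star)=f_{ij}'(r_{ij}^\star)=0,\qquad c\le f_{ij}''\le\sigma^{-2}.
\end{equation}
Define the total excess loss, its population version and their difference by
\[
H(X)=N\big(R_n(X)-R_n(X^\star)\big),\qquad H_0(X)=\sum_{i<j}f_{ij}(r_{ij}(X)),\qquad W=H-H_0.
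\]
Given $X^\star$, $W$ is a sum over pairs of independent centered terms, each $2L$-Lipschitz in $r_{ij}$. For a given $X$, the population loss of site $i$ is
\[
F_i(x)=\av_{j\ne i}f_{ij}(|x-x_j|),\qquad x\in K.
\]

\subsection{Proof strategy}
\begin{enumerate}
\item Compare $H$ with $n^2\delta^2$, and $h_i$ with $F_i$ (Sections~\ref{sec:geom} and~\ref{sec:conc}). The first comparison gives Theorems~\ref{thm:pert} and~\ref{thm:sharp}(a).
\item Bound $\delta$ by the gains available to single-site moves (Section~\ref{sec:land}).
\item Turn those gains into a drift for $H$ (Section~\ref{sec:drift}), and the drift into Theorem~\ref{thm:noisy} (Section~\ref{sec:main}).
\item Construct the two remaining examples (Sections~\ref{sec:b} and~\ref{sec:c}).
\end{enumerate}

\subsection{Geometry of the orbit distance}\label{sec:geom}
The law of large numbers and the Vapnik--Chervonenkis inequality show that, with high probability, the empirical covariance of $X^\star$ is at least $I/24$ and
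\begin{equation}\label{eq:design}
\big|n^{-1}\#\{i:x_i^\star\in E\}-\Vol(E\cap K)\big|\le n^{-1/3}\quad\text{for all balls and half-spaces }E.
\end{equation}
Under this covariance bound,
\begin{equation}\label{eq:dist}
c\,\delta(X)^2\le n^{-2}\sum_{i<j}(r_{ij}(X)-r_{ij}^\star)^2\le\delta(X)^2\qquad\text{for all }X\in K^n.
\end{equation}
The first inequality is proved in Appendix~A of \citet{ssh} from Theorem~1 of \citet{acjp}. The second follows from
\begin{equation}\label{eq:lip}
\sum_{i<j}(r_{ij}(X)-r_{ij}(X'))^2\le\sum_{i<j}|(x_i-x_i')-(x_j-x_j')|^2\le n\|X-X'\|_F^2 .
\end{equation}

\begin{lemma}[Volume of orbit balls]\label{lem:vol}
For $X'\in K^n$ and $\rho\ge1/n$, the set $\{X\in K^n:d_{\mathcal G}(X,X')\le\rho\}$ has volume at most $(C\rho)^{nd}$. If $\rho\le1$, it has volume at least $(c\rho)^{nd}$.
\end{lemma}

\begin{proof}
An optimal isometry matches the two centroids, so it lies in a fixed compact set. There are $Cn^{d^2+d}$ isometries that approximate every element of this set within $1/n$ on $K$. Our set is therefore covered by that many Euclidean balls of radius $2\rho\sqrt n$ in $\RR^{nd}$, each of volume at most $(C\rho)^{nd}$. For the lower bound, move each coordinate of $X'$ by at most $\rho/\sqrt d$.
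\end{proof}

The copy of $X^\star$ closest to $X$ need not lie in $K^n$, so the chain cannot always move toward it. The next lemma finds a nearby copy that does.

\begin{lemma}[Alignment with the cube]\label{lem:wall}
Let $X\in K^n$, $t\ge n^{-1/3}$ and $\delta(X)^2\le t^3$, and let $g$ attain the minimum defining $\delta(X)$. Some isometry $g_0$ with $g_0K=K$ satisfies $\sup_K|g-g_0|\le Ct$.
\end{lemma}

\begin{proof}
Let $\rho$ be the minimum of $\sup_K|g-g_0|$ over the symmetries $g_0$ of $K$, and assume $\rho>0$. It suffices to find a half-space $E$ with $\Vol(E\cap K)\ge c\rho$ and $\dist(gu,K)\ge c\rho$ for $u\in E$. Indeed, \eqref{eq:design} then gives $t^3\ge(c\rho-n^{-1/3})(c\rho)^2$, and so $\rho\le Ct$.

Suppose first that $\rho$ is below a small constant $\rho_0$. Replace $g$ by $g_0^{-1}g$, center the cube so that $K=[-\frac12,\frac12]^d$, and write $gu=Uu+b$. The largest entry of $U-I$ and $b$ in absolute value is comparable to $\rho$. Orthogonality gives $U_{kk}=1-O(\rho^2)$. Hence, for some $k$, the function $\psi(u)=b_k+\sum_{l\ne k}U_{kl}u_l$ has $\max_K|\psi|\ge c\rho$. After reflecting coordinate $k$ if necessary, $\max_K\psi\ge c\rho$. Since $\psi$ is $C\rho$-Lipschitz, $\psi\ge3c'\rho$ on a set of $(u_l)_{l\ne k}$ of measure at least $c$. If also $u_k\ge\frac12-c'\rho$, then $(gu)_k\ge\frac12+c'\rho$. Take $E=\{u:(gu)_k\ge\frac12+c'\rho\}$.

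Now let $\rho\ge\rho_0$. The function $g\mapsto\max_{u\in K}\dist(gu,K)$ is continuous and vanishes only at symmetries of $K$. As $g$ ranges over a compact set, $\rho\le C$ and some point of $gK$ violates a face inequality of $K$ by at least a constant $c$. Let $E$ be the set of $u$ for which $gu$ violates that inequality by at least $c/2$.
\end{proof}

\subsection{Uniform concentration}\label{sec:conc}

\begin{lemma}[Total loss]\label{lem:H}
With high probability, $cn^2\delta^2-Cn\le H\le Cn^2\delta^2+Cn$ on $K^n$.
\end{lemma}

\begin{proof}
Condition on $X^\star$. Extend $W$ to $(\RR^d)^n$ by replacing each distance $r$ with $\min\{r,\sqrt d\}$. The extension is invariant under isometries and vanishes at $X^\star$. By Hoeffding's inequality and \eqref{eq:lip}, $W(X)-W(X')$ has sub-Gaussian norm at most $C\sqrt n\|X-X'\|_F$.

Dudley's inequality \citep[Theorem~8.1.6]{versh} implies the following. A process on a Euclidean ball of radius $a$ in $\RR^k$, whose increments have sub-Gaussian norm at most the Euclidean distance, has oscillation at most $Ca(\sqrt k+v)$ with probability at least $1-2e^{-v^2}$. Taking $a=\rho\sqrt n$ and $v=\sqrt n$ gives $|W|\le Cn^{3/2}\rho$ on $\{\delta\le\rho\}$ with probability at least $1-2e^{-n}$. A union bound over the $O(\log n)$ relevant values $\rho=2^jn^{-1/2}$ gives $|W|\le Cn^{3/2}\delta+Cn$ on $K^n$. Finally, $H_0$ is comparable to $n^2\delta^2$ by \eqref{eq:f} and \eqref{eq:dist}, and Young's inequality absorbs the term $n^{3/2}\delta$.
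\end{proof}

\begin{lemma}[Single-site losses]\label{lem:row}
With high probability, for every $X\in K^n$ there are $\zeta_1,\dots,\zeta_n\ge\eta$ such that $\av_i\zeta_i^2\le C\eta^2$ and
\[
|h_i(x)-F_i(x)+F_i(x_i)|\le\zeta_i(\eta+|x-x_i|)\qquad\text{for all $i$ and all }x\in K.
\]
\end{lemma}

\begin{proof}
For $X,X'\in K^n$, define $\psi\in\RR^n$ by
\[
\psi_i=\frac{W(X^{i\to x_i'})-W(X)}{n(\eta+|x_i'-x_i|)}=\frac{h_i(x_i')-F_i(x_i')+F_i(x_i)}{\eta+|x_i'-x_i|}.
\]
For a unit vector $v\in\RR^n$, $\langle v,\psi\rangle$ is a sum over pairs of independent centered terms bounded by $2L(|v_i|+|v_j|)/n$. The squares of these bounds sum to at most $C/n$. Hence $\langle v,\psi\rangle>a\sqrt{\log n}$ has probability at most $\exp(-ca^2n\log n)$.

Take a union bound over a $\frac12$-net of the sphere with at most $5^n$ points, and over $X,X'$ in a grid of mesh $n^{-2}$. For a large constant $a$, this gives $\sum_i\psi_i^2\le C\log n$ on the grid with high probability. Rounding to the grid changes each $\psi_i$ by at most $Cn^{-2}/\eta\le\eta$, so $\av_i\psi_i^2\le C\eta^2$ for all $X,X'$. Since $\psi_i$ depends on $X'$ only through $x_i'$, we may maximize all the $|\psi_i|$ at once. Let $\zeta_i$ be the larger of this maximum and $\eta$.
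\end{proof}

\subsection{Proofs of Theorem~\ref{thm:pert} and Theorem~\ref{thm:sharp}(a)}
Put $\rho^2=n^{-1}+\eps_n$ and $\widehat H=N(\widehat R_n-R_n(X^\star))$. Since $\delta\le\sqrt d$, we may assume $\rho\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Lemma~\ref{lem:H} gives $cn^2\delta^2-Cn^2\rho^2\le\widehat H\le Cn^2(\delta^2+\rho^2)$. Bound the normalizing constant of $\widehat\Pi_n$ from below by integrating over $\{\delta\le\rho\}$. By Lemma~\ref{lem:vol}, the bounds on $\pi_0$ and $n\le n^2\rho^2$,
\[
\widehat\Pi_n\big(j\rho<\delta\le(j+1)\rho\big)\le(C(j+1))^{nd}\exp\{(C-cj^2)n^2\rho^2\}\le e^{-jn}
\]
for all integers $j$ above a constant. Summing over these $j$ proves the first claim.

The second follows from the usual perturbation argument \citep{mitrophanov}. Telescoping gives $\widetilde\Pi_n-\widehat\Pi_n=\sum_{k\ge0}\widetilde\Pi_n(P-P_{\xi_0})P_{\xi_0}^k$. The $k$th term has norm at most $\Delta_n\min\{1,2C_n\rho_n^k\}$, so $\|\widetilde\Pi_n-\widehat\Pi_n\|_{\rm TV}\le2\kappa_n\Delta_n$.
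\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Add $(\min R_n+\eps_n-R_n(X))_+\in[0,\eps_n]$ to every pair loss. Then $\widehat H=\max\{H,\min H+N\eps_n\}$. By Lemma~\ref{lem:H}, $\min H\ge-Cn$, and $H\le N\eps_n+Cn$ on $\{\delta\le c'\rho\}$ for a small $c'$. Thus $\widehat H\le\min\widehat H+Cn$ on that set. By the lower bound in Lemma~\ref{lem:vol}, the density of $\widehat\Pi_n$ is everywhere at most $(C/\rho)^{nd}$. By the upper bound, every orbit ball of radius $c\rho$ has mass at most $2^{-n}$ if $c$ is small. This proves the first claim.

When $\eps_n=0$, $\widehat\Pi_n$ is the conditional law of $X^\star$ given $D$. The density bound is an event determined by $D$, and it has high probability. Conditioning on $D$ and using Fubini's theorem gives $\E\,\nu_n(\delta\le cn^{-1/2})\le2^{-n}+o(1)$.
\end{proof}

\subsection{The single-site landscape}\label{sec:land}
In this section $t_0$ is a small constant, and we fix $X\in K^n$ and $t$ with
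\begin{equation}\label{eq:t}
n^{-1/3}\le t\le t_0,\qquad \delta^2=\delta(X)^2\le t^3 .
\end{equation}
With $g,g_0$ as in Lemma~\ref{lem:wall}, put $z_i=gx_i^\star$, $y_i=g_0x_i^\star\in K$ and $u_i=|x_i-z_i|$. Then
\begin{equation}\label{eq:u}
|y_i-z_i|\le Ct,\qquad \av_iu_i^2=\delta^2,\qquad \#\{i:u_i>t\}\le tn .
\end{equation}
Write $\omega(v)=v/|v|$, with $\omega(0)=0$, and define $\nabla F_i(x)=\av_{j\ne i}f_{ij}'(|x-x_j|)\,\omega(x-x_j)$ at every $x\in K$. Let $m_i$ minimize $F_i$ on $K$, and set
\[
a_i=\big(F_i(x_i)-F_i(m_i)\big)^{1/2},\qquad \cB=\{i:m_i\in\partial K\ \text{or}\ \dist(x_i,\partial K)\le t\}.
\]
Thus $a_i^2\le C$ is the largest population gain available at site $i$. By \eqref{eq:f}, $F_i(x)$ is comparable to $\av_{j\ne i}(|x-x_j|-r_{ij}^\star)^2$, and $|\nabla F_i(x)|^2\le CF_i(x)$. Using \eqref{eq:dist} and the fact that $\omega$ is odd,
\begin{equation}\label{eq:force}
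\av_i\big(a_i^2+|\nabla F_i(x_i)|^2\big)\le Ct^3,\qquad \sum_i\nabla F_i(x_i)=0 .
\end{equation}

\subsubsection{Quadratic bounds at each site}

\begin{lemma}\label{lem:site}
For every $i$ and all $x,x+v\in K$:
\begin{enumerate}[label=(\alph*)]
\item $F_i(x+v)\le F_i(x)+\langle\nabla F_i(x),v\rangle+\sigma^{-2}|v|^2$;
\item $|m_i-y_i|\le Ct$ and $|\nabla F_i(m_i)|\le Ct\,\mathbf 1\{i\in\cB\}$, and moreover $|\cB|\le Ctn\le n/2$;
\item $|x-m_i|\le C\big((F_i(x)-F_i(m_i))^{1/2}+t^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r_j=|x-x_j|$, $r_j'=|x+v-x_j|$ and $\varrho_j=r_j'-r_j-\langle\omega(x-x_j),v\rangle$. Convexity of the norm and concavity of the square root give $0\le\varrho_j\le2|v|$ and $r_j\varrho_j\le|v|^2/2$. By Taylor's theorem, for an intermediate value $\tilde r_j$,
\begin{equation}\label{eq:taylor}
F_i(x+v)-F_i(x)-\langle\nabla F_i(x),v\rangle=\av_{j\ne i}\big[f_{ij}'(r_j)\varrho_j+\tfrac12f_{ij}''(\tilde r_j)(r_j'-r_j)^2\big].
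\end{equation}
Since $f_{ij}'(r_j)\le\sigma^{-2}(r_j-r_{ij}^\star)_+\le\sigma^{-2}r_j$, part (a) follows.

Next, $r_j'^2-r_j^2$ equals $-2\langle v,x_j\rangle$ plus a term that does not depend on $j$. The empirical standard deviation of $\langle v,x_j\rangle$ is at least $(24^{-1/2}-\delta)|v|$. Also $|r_j'^2-r_j^2|\le2\sqrt d\,|r_j'-r_j|$, and the index $j=i$ contributes at most $|v|^2/n$ to $\av_j(r_j'-r_j)^2$. Therefore
\begin{equation}\label{eq:tri}
\av_{j\ne i}(r_j'-r_j)^2\ge c|v|^2 .
\end{equation}

For (b), $r_{ij}^\star=|y_i-y_j|$ gives $F_i(m_i)\le F_i(y_i)\le C\av_j|x_j-y_j|^2\le Ct^2$. Hence $|\nabla F_i(m_i)|\le Ct$, and \eqref{eq:tri} gives $|m_i-y_i|^2\le C(F_i(m_i)+F_i(y_i))\le Ct^2$. Part (a) and the minimality of $m_i$ imply
\begin{equation}\label{eq:opt}
\langle\nabla F_i(m_i),x-m_i\rangle\ge0\qquad\text{for all }x\in K,
\end{equation}
so $\nabla F_i(m_i)=0$ unless $m_i\in\partial K$. If $i\in\cB$, then either $u_i>t$ or $y_i$ is within $Ct$ of $\partial K$. In the second case so is $x_i^\star$. Now \eqref{eq:design} and \eqref{eq:u} bound $|\cB|$.

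For (c), apply \eqref{eq:taylor} at the base point $m_i$, so that $r_j=|m_i-x_j|$. By \eqref{eq:f}, \eqref{eq:tri} and \eqref{eq:opt},
\begin{equation}\label{eq:growth}
F_i(m_i+v)-F_i(m_i)\ge c|v|^2-\sigma^{-2}\av_{j\ne i}(r_{ij}^\star-r_j)_+\varrho_j .
\end{equation}
Let $J=\{j\ne i:r_{ij}^\star-r_j>\gamma r_j\}$ with $\gamma=c\sigma^2$, where $c$ is the constant in \eqref{eq:growth}. The indices outside $J$ subtract at most $c|v|^2/2$. For all $j$, we have $|r_{ij}^\star-r_j|\le|m_i-z_i|+u_j\le Ct+u_j$. So $j\in J$ implies $r_{ij}^\star\le(1+1/\gamma)(Ct+u_j)$, and then either $u_j>t$ or $r_{ij}^\star\le Ct$. Thus $|J|\le Ctn$. By Cauchy--Schwarz,
\[
\av_{j\in J}(r_{ij}^\star-r_j)\varrho_j\le2|v|\av_{j\in J}(Ct+u_j)\le C|v|(t^2+\delta\sqrt t)\le Ct^2|v| .
\]
The right side of \eqref{eq:growth} is therefore at least $c|v|^2/2-Ct^2|v|$, which proves (c).
\end{proof}

\subsubsection{From single-site gains to the orbit distance}

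\begin{lemma}\label{lem:loj}
We have $\delta^2\le C\av_i(a_i^2+ta_i)+Ct^4$.
\end{lemma}

\begin{proof}
We bound $\Sigma=\av_i\langle\nabla F_i(x_i),x_i-y_i\rangle$ from both sides. Lemma~\ref{lem:site}(b,c) and \eqref{eq:u} give
\begin{equation}\label{eq:ua}
|x_i-y_i|+u_i\le C(a_i+t).
\end{equation}
For $s\in(0,1]$, the point $x_i-s(x_i-y_i)$ lies in $K$. Lemma~\ref{lem:site}(a) therefore gives $\langle\nabla F_i(x_i),x_i-y_i\rangle\le a_i^2/s+Cs(a_i+t)^2$. Take $s=a_i/(a_i+t)$, or let $s\to0$ if $a_i=0$. This yields
\begin{equation}\label{eq:Sup}
\Sigma\le C\av_i(a_i^2+ta_i).
\end{equation}

For the lower bound, write $r_{ij}=r_{ij}(X)$ and combine the terms $(i,j)$ and $(j,i)$:
\[
\Sigma=n^{-2}\sum_{i<j}f_{ij}'(r_{ij})\big(r_{ij}-r_{ij}^\star+\chi_{ij}\big),\qquad
\chi_{ij}=r_{ij}^\star\big(1-\langle\omega(x_i-x_j),\omega(y_i-y_j)\rangle\big).
\]
By \eqref{eq:f}, Young's inequality and \eqref{eq:dist},
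\begin{equation}\label{eq:Slow}
\Sigma\ge c\delta^2-Cn^{-2}\sum_{i<j}\chi_{ij}^2 .
\end{equation}
The linear parts of $g$ and $g_0$ differ by $O(t)$, so $|\omega(z_i-z_j)-\omega(y_i-y_j)|\le Ct$. With $u=\max\{u_i,u_j\}$, we also have $|\omega(x_i-x_j)-\omega(z_i-z_j)|\le4\min\{1,u/r_{ij}^\star\}$. Hence
\[
0\le\chi_{ij}\le r_{ij}^\star|\omega(x_i-x_j)-\omega(y_i-y_j)|^2\le Cu\min\{1,u/r_{ij}^\star\}+Ct^2 .
\]
These bounds also hold when $x_i=x_j$. A ball of radius $r$ meets $K$ in volume at most $2r$, so \eqref{eq:design} gives
\[
\av_{j\ne i}\min\{1,u_i/r_{ij}^\star\}^2\le\int_0^1\big(2u_i/\sqrt s+n^{-1/3}\big)\,ds\le4u_i+t .
\]
It follows that $n^{-2}\sum_{i<j}\chi_{ij}^2\le C\av_i(u_i^3+tu_i^2)+Ct^4$. Considering the cases $a_i\le t$ and $a_i>t$ in \eqref{eq:ua} gives $u_i^3\le C(tu_i^2+a_i^3)$. Since $a_i\le C$ and $t\delta^2\le t^4$,
\[
n^{-2}\sum_{i<j}\chi_{ij}^2\le C\av_ia_i^2+Ct^4 .
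\]
Together with \eqref{eq:Sup} and \eqref{eq:Slow}, this proves the lemma.
\end{proof}

\subsubsection{From the population loss to the observed loss}
Take $\zeta_i$ from Lemma~\ref{lem:row} and set $b_i=a_i+\zeta_i+t^2$. For $\gamma\in(0,1]$, call $i$ \emph{$\gamma$-active} if either $i\notin\cB$ and $a_i\ge\gamma t^2$, or $i\in\cB$ and $a_i\ge\gamma t$.

\begin{lemma}\label{lem:moves}
\begin{enumerate}[label=(\alph*)]
\item For all $i$ and $x\in K$, $|x-x_i|\le C\big(b_i+\sqrt{h_i(x)_+}\big)$.
\item For each $\gamma$ there is $c(\gamma)>0$ with the following property. If $i$ is $\gamma$-active and $\zeta_i\le c(\gamma)a_i$, then there is a set $E_i\subset K$ of volume at least $c(\gamma)a_i^d$ on which $h_i(x)\le-a_i^2/4$ and $|x-x_i|\le a_i/c(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:row}, $F_i(x)-F_i(m_i)\le a_i^2+h_i(x)_++\zeta_i^2+\zeta_i|x-x_i|$. Applying Lemma~\ref{lem:site}(c) to $x$ and to $x_i$ gives
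\[
|x-x_i|\le C\big(b_i+\sqrt{h_i(x)_+}\big)+C\sqrt{\zeta_i|x-x_i|},
\]
and (a) follows by Young's inequality.

For (b), Lemma~\ref{lem:site}(b,c) gives $|\nabla F_i(m_i)|\le Ca_i/\gamma$ and $|x_i-m_i|\le Ca_i/\gamma$. Let $E_i$ be the set of points of $K$ within $c'\gamma a_i$ of $m_i$. For small $c'$, it contains at least a fraction $2^{-d}$ of that ball, and Lemma~\ref{lem:site}(a) gives $F_i(x)-F_i(x_i)\le-a_i^2/2$ on it. On $E_i$, the error in Lemma~\ref{lem:row} is at most $\zeta_i(\zeta_i+Ca_i/\gamma)$. This is at most $a_i^2/4$ when $c(\gamma)$ is small.
\end{proof}

\subsection{Drift of the exact loss}\label{sec:drift}

\begin{proposition}\label{prop:drift}
Suppose Assumption~\ref{A:sampler} holds, and let $S$ be the change in $H/n$ in one single-site step from $X$. There are constants $t_0,Q_0,c,C>0$ such that, if $Q\ge Q_0$ and $Q^2s_n\le\delta(X)^{4/3}\le t_0^2$, then conditionally on the past
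\[
\E S_-\ge c\,\eps_n\qquad\text{and}\qquad \E S_+\le(C/Q)\,\E S_- .
\]
\end{proposition}

\begin{proof}
Put $t=\delta^{2/3}$ and $w=(\eps_n/s_n)^{1/2}$. Then $\eta\le\tau\le s_n\le t^2/Q^2$, and \eqref{eq:t} holds. After decreasing $t_0$, Lemma~\ref{lem:loj} gives $t^3\le C\av_i(a_i^2+ta_i)$.

The indices that are not $\gamma$-active have $a_i\le t$. Since $|\cB|\le Ctn$, they contribute at most $C\gamma t^2$ to $\av_ia_i$, and hence at most $C\gamma t^3$ to $\av_i(a_i^2+ta_i)$. Fix $\gamma$ so small that this can be absorbed on the left. Active indices have $t\le(a_i/\gamma)^{1/2}$, so $a_i^2+ta_i\le Ca_i^{3/2}$. We obtain
\begin{equation}\label{eq:A}
A:=\av_{i\text{ active}}a_i^{3/2}\ge ct^3,\qquad \av_ib_i\le Ct^2+CA/t\le CA/t .
\end{equation}

\emph{Decrease.} Active indices with $\zeta_i>c(\gamma)a_i$ contribute at most $C\av_i\zeta_i^{3/2}\le Ct^3/Q^3$ to $A$. This is at most $A/2$ if $Q_0$ is large. Let $i$ be any other active index, and let $E_i$ be as in Lemma~\ref{lem:moves}(b). Since $s_n\le Ca_i$, condition (S2) shows that the proposal lands in $E_i$ with probability at least $cwa_i^{-1/2}$. There, (S1) bounds the mean-square error by $\tau^4+C\tau^2a_i^2\le Ca_i^4/Q^4$. By Chebyshev's inequality, $\widehat h\le0$ with probability at least $1/2$, so the move is accepted with probability at least $1/(2B)$. It then lowers $H/n$ by at least $a_i^2/4$. Therefore
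\[
\E S_-\ge cwA\ge cws_n^{3/2}=c\tau s_n\ge c\eps_n .
\]

\emph{Increase.} Consider any $i$ and any proposal $x\in K$ with $h=h_i(x)>0$. It is accepted with probability at most $\Pbb(|\widehat h-h|\ge h/2)+Be^{-nh/2}$. By (S1), Lemma~\ref{lem:moves}(a) and $\tau\le b_i$, the mean-square error is at most $C\tau^2(b_i^2+h)$. So $h$ times the acceptance probability is at most
\[
\min\{h,C\tau^2b_i^2/h\}+C\tau^2+B/n\le C\tau b_i .
\]
By \eqref{eq:A}, $\E S_+\le C\tau A/t\le CwA/Q$. Comparing with $\E S_-\ge cwA$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}\label{sec:main}
By Lemmas~\ref{lem:vol} and~\ref{lem:H}, we can fix $\beta_0>0$ so small that $\{H\le2\beta_0n^2\}$ lies in $\{\delta^2\le t_0^3\}$ and has volume at most $e^{-n}$. By the same lemmas, $\{H\le\beta_0n^2/2\}$ contains $\{\delta\le\delta_1\}$ and has volume at least $e^{-C_0n}$, for some constants $\delta_1,C_0>0$. Define
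\[
\Lambda=\frac{C_0+6}{\beta_0},\qquad V=\exp\Big(\frac\Lambda n\min\{H,\beta_0n^2\}\Big),\qquad \cN=\{H<\beta_0n^2\}.
\]
Then $c\le V\le V_{\max}=e^{(C_0+6)n}$, and $V=V_{\max}$ outside $\cN$. Write $V'$ for the value of $V$ after one step from $X$.

\paragraph{Single-site steps from $\cN$.} Here $V'\le e^{\Lambda S}V$. Since $|S|\le L\sqrt d$,
\[
e^{\Lambda S}-1\le\Lambda e^{\Lambda L\sqrt d}S_+-\Lambda e^{-\Lambda L\sqrt d}S_- .
\]
Fix $Q$ large in terms of $\Lambda$. If $\delta^{4/3}\ge Q^2s_n$, Proposition~\ref{prop:drift} gives $\E V'\le(1-c\eps_n)V$. Otherwise Lemma~\ref{lem:H} gives $V'\le\Theta:=\exp(C_1ns_n^{3/2})$ for a constant $C_1$, because $ns_n^{3/2}\ge n^{1/4}$. We may assume $\Theta\le e^n$. If not, $s_n$ exceeds a constant, and the theorem is trivial for large $C$ since $\delta\le\sqrt d$.

\paragraph{Joint steps from $\cN$.} The log Metropolis ratio of a proposal $X'$ is $H(X)-H(X')+o(n^2)$, uniformly in $X$ and $X'$. The acceptance probability $\alpha$ is at most this ratio raised to the power $\Lambda/n\le1$. Hence $\alpha V(X')\le e^{o(n)}V(X)$. Proposals with $H(X')\le2\beta_0n^2$ have probability at most $e^{-n}$. All others have $\alpha\le e^{-\beta_0n^2/2}$ and $V(X')\le e^{Cn}V(X)$. So the step is accepted with probability at most $2e^{-n}$, and $\E V'\le(1+e^{-n/2})V$.

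\paragraph{Steps from outside $\cN$.} Here $V$ cannot increase. A joint proposal with $H(X')\le\beta_0n^2/2$ has probability at least $e^{-C_0n}$, is always accepted, and at least halves $V$.

\medskip
Since $p_n\le1/2$ and $\eps_n\ge1/n$, these estimates combine to give
\begin{equation}\label{eq:lyap}
\E V'\le(1-c\eps_n)V+\Theta\quad\text{on }\cN,\qquad \E V'\le\big(1-\tfrac12p_ne^{-C_0n}\big)V\quad\text{on }\cN^c .
\end{equation}
Also, Lemma~\ref{lem:H} shows that for a large constant $C_2$,
\begin{equation}\label{eq:Vlarge}
V\ge\Theta\exp(2n^{1/4})\quad\text{on }\cN\cap\{\delta>C_2s_n^{3/4}\}.
\end{equation}

\paragraph{Part (a).} In stationarity, $V$ and $V'$ have the same mean. With $p_n\ge e^{-n}$, \eqref{eq:lyap} therefore yields
\begin{equation}\label{eq:stat}
c\eps_n\int_{\cN}V\,d\widetilde\Pi_n+\tfrac12e^{5n}\,\widetilde\Pi_n(\cN^c)\le\Theta .
\end{equation}
Thus $\widetilde\Pi_n(\cN^c)\le2e^{-4n}$. By Markov's inequality, the set in \eqref{eq:Vlarge} has mass at most $Cn\exp(-2n^{1/4})$. This proves (a).

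\paragraph{Part (b).} Let $T$ be the first time the chain is outside $\cN$, and let $v_k=\E[V(X_k)\mathbf 1\{T\ge k\}]$. Then $v_0\le V_{\max}^{1/2}$, and \eqref{eq:lyap} gives $v_{k+1}\le(1-c\eps_n)v_k+\Theta$. Hence
\[
v_k\le e^{-c\eps_nk}V_{\max}^{1/2}+\Theta/(c\eps_n)\le2V_{\max}^{1/2}.
\]
It follows that $\Pbb(T=k)\le v_k/V_{\max}\le2e^{-3n}$, and so $\Pbb(T\le e^n)\le2e^{-2n}$. For $k\ge Cn/\eps_n$ we have $v_k\le Cn\Theta$. Markov's inequality and \eqref{eq:Vlarge} now prove (b). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}\label{sec:b}
Here $\eta=o(\tau)$ and $\tau\to0$. Let $\beta>0$ be a small constant. Until $\beta$ is fixed, other constants do not depend on it. Write $v^{(1)}$ for the first coordinate of a vector $v$.

\paragraph{The sampler.} Let $\widehat m_i$ be the lexicographically first minimizer of $x\mapsto R_n(X^{i\to x})$ on $K$. It does not depend on $x_i$. Let $\phi_i(X)$ be $\beta\tau(x_i-\widehat m_i)^{(1)}$, clipped to $[-\eps_n/2,\eps_n/2]$. Subtracting $n\phi_i/(n-1)$ from each pair loss that involves $i$ gives a surrogate of pairwise accuracy $\eps_n$. Update site $i$ by the exact Metropolis rule for this surrogate, so that
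\[
\widehat h=h_i(x)-\phi_i(X^{i\to x})+\phi_i(X),\qquad|\widehat h-h_i(x)|\le\eps_n .
\]
Use $R_n$ in joint steps. Assumption~\ref{A:sampler} holds, and the joint steps make the chain uniformly ergodic.

We follow the tilted loss $G=H/n-\beta\tau\sum_ix_i^{(1)}$. A single-site move changes it by $\Gamma_i(x)=h_i(x)-\beta\tau(x-x_i)^{(1)}$. Clipping is monotone and $1$-Lipschitz, so $|\widehat h-\Gamma_i(x)|\le\beta\tau|x-x_i|$. Moreover, $\widehat h=\Gamma_i(x)$ if both $x$ and $x_i$ are within $\tau/(2\beta)$ of $\widehat m_i$. Fix $X\in\cN$ and use Section~\ref{sec:land} with $t=\max\{\delta^{2/3},n^{-1/3},\tau\}$. Let $\alpha=\min\{1,e^{-n\widehat h}\}$.

\paragraph{The effect of clipping.} We claim that, for a constant $c_3$ and all small $\beta$,
\begin{equation}\label{eq:clip}
\alpha\,\Gamma_i(x)\le-\Gamma_i(x)_-+C/n+C\beta\tau b_i\mathbf 1\{b_i\ge c_3\tau/\beta\}.
\end{equation}
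Suppose first that $|x-x_i|>C_3(b_i+\tau)$, with $C_3$ large. Lemma~\ref{lem:moves}(a) gives $h_i(x)\ge c|x-x_i|^2\ge\tau|x-x_i|\ge2\eps_n$. So $\Gamma_i(x)\ge0$ and $\alpha\le e^{-n\eps_n}\le1/n$, and \eqref{eq:clip} holds.

Now suppose that $|x-x_i|\le C_3(b_i+\tau)$. From $\alpha\widehat h\le-\widehat h_-+1/n$ we get
\[
\alpha\Gamma_i(x)\le-\Gamma_i(x)_-+1/n+2|\widehat h-\Gamma_i(x)|.
\]
Since $h_i(\widehat m_i)\le0$, Lemma~\ref{lem:moves}(a) gives $|\widehat m_i-x_i|\le Cb_i$. Take $c_3$ small and $\beta\le c_3$. If $b_i<c_3\tau/\beta$, there is no clipping and the last term vanishes. Otherwise $\tau\le b_i$, and the last term is at most $C\beta\tau b_i$. This proves \eqref{eq:clip}.

Put $\overline\Gamma=\av_i\int_Kq_n(x_i,x)\Gamma_i(x)_-\,dx$. Let $I$ be the set of $i\notin\cB$ with $b_i\ge c_3\tau/\beta$, $a_i\ge t^2$ and $\zeta_i\le c(1)a_i$. By \eqref{eq:force}, $|\cB|\le Ctn$ and Cauchy--Schwarz,
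\begin{equation}\label{eq:wallforce}
\av_{i\in\cB}\big(a_i+|\nabla F_i(x_i)|\big)\le Ct^2 .
\end{equation}
So the indices outside $I$ with $b_i\ge c_3\tau/\beta$ contribute at most $C(t^2+\eta)$ to $\av_ib_i$. For $i\in I$ we have $b_i\le Ca_i$ and $\tau\le C\beta a_i$. For small $\beta$, it follows that $\Gamma_i\le-a_i^2/8$ on the set $E_i$ of Lemma~\ref{lem:moves}(b). That set is proposed with probability at least $c(\tau/a_i)^{1/2}\ge c\tau/a_i$. Hence $\overline\Gamma\ge c\tau\av_{i\in I}b_i$. Fix $\beta\le\sigma^2/4$ small enough and average \eqref{eq:clip}. The change in $G$ in a single-site step satisfies
\begin{equation}\label{eq:Gdrift}
\E(G'-G)\le-\overline\Gamma/2+C\tau(t^2+\eta).
\end{equation}

\paragraph{The net force.} Let $\rho=\beta^2\tau$, so that $\eta\le\rho\le t$. Consider displacements $v$ with $|v|\le\rho$ and $v^{(1)}\ge\rho/2$. They are proposed with a positive probability that does not depend on $n$. For $i\notin\cB$ we have $x_i+v\in K$, and Lemmas~\ref{lem:row} and~\ref{lem:site}(a) give
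\[
\Gamma_i(x_i+v)\le\langle\nabla F_i(x_i),v\rangle+2\zeta_i\rho-\beta\tau\rho/4 .
\]
By \eqref{eq:force} and \eqref{eq:wallforce}, $|\av_{i\notin\cB}\nabla F_i(x_i)|\le Ct^2$. At least half of the indices lie outside $\cB$, so
\[
\av_{i\notin\cB}\Gamma_i(x_i+v)\le\rho\,(Ct^2+C\eta-\beta\tau/8).
\]
Integrating over $v$ gives $\overline\Gamma\ge c\tau^2-C\tau(t^2+\eta)$. Since $t^2+\eta\le\delta^{4/3}+o(\tau)$, \eqref{eq:Gdrift} becomes
\[
\E(G'-G)\le C\tau\delta^{4/3}-c\tau^2\qquad\text{on }\cN .
\]

\paragraph{Stationarity.} Under $\widetilde\Pi_n$, the mean change in $G$ is zero. We have $|G|\le Cn$. Joint steps from $\cN$ are accepted with probability at most $2e^{-n}$, and $\widetilde\Pi_n(\cN^c)\le2e^{-4n}$ by \eqref{eq:stat}. These two cases thus contribute $o(\tau^2)$, and we conclude that $\int\delta^{4/3}\,d\widetilde\Pi_n\ge c\tau$. By Theorem~\ref{thm:noisy}(a), the bounded function $\delta^{4/3}$ is at most $C\tau$ outside a set of mass $\exp(-n^{1/4})=o(\tau)$. Therefore $\widetilde\Pi_n(\delta^{4/3}\ge c\tau/2)$ is bounded below by a positive constant. Since $\tau^{3/4}=\eps_n^{3/8}$, this is the claim. \qed

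\subsection{Proof of Theorem~\ref{thm:sharp}(c)}\label{sec:c}
Put $\lambda=1/\log n$. We find a wrong configuration that no single move can improve much, and then use the errors to make it a trap.

\paragraph{A wrong near-equilibrium.} We claim that, with high probability, some $X^\circ\in K^n$ satisfies
\begin{equation}\label{eq:nash}
h_i(x;X^\circ)\ge-\lambda/8\quad\text{for all }i\text{ and }x\in K,\qquad R_n(X^\circ)\ge\min R_n+c .
\end{equation}
Cut $K$ into $\lceil\lambda^{-2}\rceil^d$ equal cubes, and pair up the indices whose true points share a cube. Paired indices $i,i'$ have $r_{ii'}^\star\le C\lambda^2$, and at most $\lambda^2n$ indices are left unpaired. Let $X^\circ$ minimize $H_0$ over $K^n$ subject to $x_{i'}=\mathbf 1-x_i$ for every pair, where $\mathbf 1=(1,\dots,1)$.

At $X^\circ$, exchanging each $j$ with its partner shows that $F_{i'}(\mathbf 1-x)=F_i(x)+O(\lambda^2)$. Moving a pair to $(x,\mathbf 1-x)$ therefore changes $H_0/n$ by $2(F_i(x)-F_i(x_i^\circ))+O(\lambda^2)$. By minimality, $F_i(x)-F_i(x_i^\circ)\ge-C\lambda^2$. This also holds for unpaired indices, which are unconstrained. Since $X^\circ$ depends only on $X^\star$, Hoeffding's inequality and a union bound over $i$ and a grid of mesh $1/n$ give $h_i(x;X^\circ)\ge-C\lambda^2$ for all $i,x$, with high probability.

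Let $u_i$ be the residuals of an optimal alignment of $X^\star$ with $X^\circ$. For a pair, $2|x_i^\circ-\frac12\mathbf 1|=|x_i^\circ-x_{i'}^\circ|\le u_i+u_{i'}+C\lambda^2$. So the root mean square distance of $X^\circ$ from the center of $K$ is at most $C(\delta(X^\circ)+\lambda)$. It is also at least $24^{-1/2}-\delta(X^\circ)$, by the covariance bound. Hence $\delta(X^\circ)\ge c$, and Lemma~\ref{lem:H} completes the proof of \eqref{eq:nash}.

Both conditions in \eqref{eq:nash} involve only the data. From now on let $X^\circ$ be the lexicographically first configuration satisfying them, so that our surrogates do not depend on $X^\star$. Lemma~\ref{lem:H} still gives $\delta(X^\circ)\ge c$.

\paragraph{The sampler.} For a small constant $\gamma$, let $U_i=\{x\in K:|x-x_i^\circ|\le\gamma\lambda\}$. Let $\xi:K\to\{0,1\}$ take independent fair values on the cells of a grid of mesh $1/n$, and put
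\[
\phi_i^\xi(x)=\lambda\mathbf 1\{x\notin U_i\}+\lambda\xi(x)/4 .
\]
Adding $\frac n{n-1}(\phi_i^\xi(x_i)+\phi_j^\xi(x_j))$ to each pair loss gives a surrogate of pairwise accuracy $3\lambda$. Let $P_\xi$ be the random-scan Metropolis kernel for it, with uniform proposals on $K$, and draw $\xi$ afresh at each step. Then $\widehat h=h_i(x)+\phi_i^\xi(x)-\phi_i^\xi(x_i)$, so Assumption~\ref{A:sampler} holds. The $n$-step kernel dominates a multiple of Lebesgue measure, so the chain is uniformly ergodic.

\paragraph{The trap is hard to leave.} Let $J(X)=\#\{i:x_i\notin U_i\}$ and $J_0=\lfloor\gamma\lambda n\rfloor$. One step changes $J$ by at most one. Suppose $J(X)\le J_0$, so that $\av_j|x_j-x_j^\circ|\le C\gamma\lambda$. For small $\gamma$, \eqref{eq:nash} and the Lipschitz bound on $\ell$ give $h_i\ge-\lambda/4$ for moves out of $U_i$, and $h_i\le\lambda/4$ for moves into $U_i$. The former have $\widehat h\ge\lambda/2$ and the latter have $\widehat h<0$.

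Thus $J$ rises with probability at most $e^{-n\lambda/2}$. If $J\ge1$, it falls with probability at least $c\lambda^d/n\ge n^{-2}$. In stationarity, the flows into and out of $\{J\le j\}$ are equal. Induction on $j$ gives
\begin{equation}\label{eq:J}
\widetilde\Pi_n(J=j)\le(n^2e^{-n\lambda/2})^j,\qquad j\le J_0 .
\end{equation}

\paragraph{The trap is easier to enter.} From any state with $J\ge1$, choose $i$ with $x_i\notin U_i$. Take the point at distance $\gamma\lambda/2$ from $x_i$ on the segment to $x_i^\circ$, and consider proposals $x\in K$ within $\gamma\lambda/4$ of it. Such a proposal lies in a different grid cell from $x_i$, is closer to $x_i^\circ$ by at least $\gamma\lambda/4$, and has $h_i(x)\le L\gamma\lambda\le\lambda/4$. It is accepted if $\xi(x_i)=1$ and $\xi(x)=0$. A step of this kind therefore has probability at least $n^{-2}$.

At most $k=\lceil Cn/\lambda\rceil$ such steps bring any state to $J=0$. A path that starts with $J>J_0$ passes through $J=J_0$. By stationarity and \eqref{eq:J},
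\[
\widetilde\Pi_n(J>J_0)\le kn^{2k}\,\widetilde\Pi_n(J=J_0)\le\exp\big(Cn\log^2n-cn^2/\log^2n\big)\to0 .
\]
Together with \eqref{eq:J}, this gives $\widetilde\Pi_n(J=0)\to1$. On $\{J=0\}$ we have $\delta\ge\delta(X^\circ)-\gamma\lambda$, which is bounded below by a positive constant. \qed

\end{document}
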